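\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{Remark}{Remark}

\begin{document}

\title{Generalized Stable Matching in Bipartite Networks:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two adjacent nodes of a finite bipartite network may match and split the weight of their edge. Each values its share through a continuous, strictly increasing function that depends on the partner, and a zero share is worth no more than being unmatched. Mani, Ozdaglar and Pentland showed that a stable weighted matching exists and can be found in finitely many steps, given exact evaluations of each node's payoff as a function of its partner's. We give a short proof with a different algorithm. It deletes an unmatched node, raises the reserve payoffs of its neighbors, and solves the smaller network. One lemma on augmenting paths shows that this either solves the original network or enlarges the matching.
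\end{abstract}

\section{Introduction}

We consider a bipartite network in which each node may be matched to one neighbor, and matched nodes split the weight of the edge between them. A node's payoff depends on who its partner is, and is continuous and strictly increasing in its share. We look for a matching and splits such that no two adjacent nodes can both gain by splitting their own edge instead.

When payoffs equal shares, this is the assignment game \cite{SS}. Linear programming duality gives a stable matching, and the Hungarian method \cite{Kuhn} finds one by shifting the payoffs in an alternating tree by a common amount. With nonlinear payoffs there is no such linear program. Moreover, if payoffs are moved continuously, the set of tight edges may change infinitely often \cite[Example 1]{AJM}.

The main theorem of Mani, Ozdaglar and Pentland \cite[Theorem 2]{MOP} is that a finite algorithm nevertheless reaches an exactly stable weighted matching. Their proof develops a theory of payoff profiles that support alternating spanning trees, and builds a Hungarian method on it. We prove both existence and finite termination with a different algorithm, and neither use nor reprove that theory. As in \cite{MOP}, the algorithm evaluates one partner's payoff as a function of the other's and compares real numbers, both exactly. We assume that a zero share is worth no more than being unmatched. This is implicit in \cite{MOP}, and a remark in Section 4 shows that it is needed there.

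Existence alone is older. It follows from Scarf's theorem \cite{Quinzii} or from a generalized KKM lemma \cite{Gale}. It also follows by running an auction with discrete money and letting the unit of money tend to zero \cite{CK,KC}. That argument is short, but it obtains the stable matching only as a limit. Exact finite procedures appear in \cite{AG} for piecewise linear payoffs and in \cite{CL,AJM,ZS} for general ones. Aziz \cite[Appendix E]{Aziz} recently showed that polynomially many payoff queries suffice, with a factorial number of other operations.

The closest earlier proof is that of Alaei, Jain and Malekian \cite{AJM}, who also argue by deleting one node. Their induction carries the two extreme stable outcomes. It relies on the lattice of stable outcomes and on a Hall-type characterization of its extremes, and in return it gives formulas for the extremes. Our induction carries an arbitrary stable outcome and measures progress by the number of matched edges. It needs no lattice, no Hall condition, no alternating trees and no limit.

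Two ingredients are borrowed. Comparing two stable outcomes along alternating paths is a standard device, which goes back in this model to the decomposition lemma of Demange and Gale \cite{DG}; see also \cite{EK}. Our lemma is a version in which only one of the two payoff profiles has to be feasible. Our iteration makes a recursive call at prices set by an excluded agent, who then takes an item left over. This pattern also occurs in the SubCore protocol for cake cutting of Aziz and Mackenzie \cite{AM}.

Section 2 gives the definitions and Section 3 proves the lemma. Section 4 states the algorithm and proves the theorem.

\section{Setup}

\subsection{Network and Payoffs}

Let $S$ be a finite bipartite graph with sides $A$ and $B$, node set $X=A\cup B$ and edge set $E$. It need not be connected. We write $kl$ for an edge, whichever side $k$ is on. Each edge has a weight $w(kl)\ge 0$, and a {\bf split} of $kl$ is a pair of shares with $s_k+s_l=w(kl)$. The split gives $k$ the payoff $u_k(l,s_k)$, where $u_k(l,\cdot)$ is a continuous, strictly increasing map of $\mathbb R$ onto $\mathbb R$. A payoff function given only on $[0,w(kl)]$ can be extended linearly to such a map.

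If $k$ receives payoff $x$ from a split of $kl$, then $l$ receives
\[
v_l(k,x)=u_l\bigl(k,\;w(kl)-u_k^{-1}(l,x)\bigr).
\]
These are the {\bf pareto payoff functions} of \cite{MOP}. For every edge $kl$,
\begin{equation}\label{eq:inverse}
v_l(k,\cdot)\ \text{ and }\ v_k(l,\cdot)\ \text{ are mutually inverse decreasing bijections of }\mathbb R .
\end{equation}
In particular $y\ge v_l(k,x)$ if and only if $x\ge v_k(l,y)$, and likewise for equality.

\subsection{Matching}

A {\bf weighted matching} is a matching together with a split of each of its edges into nonnegative shares. Unmatched nodes have payoff $0$. The weighted matching is {\bf stable} if no edge of $S$ has a split that gives both ends strictly more than their present payoffs. Our assumption on zero shares is
\begin{equation}\label{eq:zero}
u_k(l,0)\le 0\qquad\text{for all adjacent } k,l .
\end{equation}

\subsection{Offers and Reserves}

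For the induction we give each node $k$ a {\bf reserve} $r_k\in\mathbb R$, the least payoff it will accept. The original problem has $r=0$. An {\bf offer profile} $O\in\mathbb R^X$ is {\bf stable} for $(S,r)$ if
\[
O_k\ge r_k\quad\text{for every node }k,
\qquad
O_l\ge v_l(k,O_k)\quad\text{for every edge }kl .
\]
Its {\bf equality subgraph} $EQ(O)$ consists of the edges $kl$ with $O_l=v_l(k,O_k)$. By \eqref{eq:inverse}, neither definition depends on the order in which the ends of an edge are named.

A {\bf state} for $(S,r)$ is a pair $(O,M)$ in which $O$ is stable and $M\subseteq EQ(O)$ is a matching. A node $k$ is {\bf unsettled} in this state if it is unmatched and $O_k>r_k$. A {\bf solution} is a state with no unsettled node.

\section{Augmenting a Solution}

The lemma says that a solution can be made to match as many edges as any other state, without changing its offers. We write $\triangle$ for the symmetric difference of edge sets.

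\begin{Lemma}\label{lem:augment}
Let $(O,M)$ be a solution and $(P,N)$ a state for the same $(S,r)$, with $|N|>|M|$. Then some component $Q$ of $M\triangle N$ has more edges in $N$ than in $M$. For any such $Q$, the pair $(O,M\triangle Q)$ is a solution with $|M|+1$ edges.
\end{Lemma}

\begin{proof}
The component exists because $|N|>|M|$. Its edges alternate between $N$ and $M$, so it is a path $k_0,k_1,\dots,k_p$ with $p$ odd, whose first and last edges are in $N$ and whose ends are unmatched in $M$. At each end $k$ we therefore have $O_k=r_k\le P_k$.

Since both profiles are stable and $v_l(k,\cdot)$ is decreasing,
\begin{align*}
kl\in N\ \text{ and }\ O_k\le P_k
&\quad\Longrightarrow\quad O_l\ge v_l(k,O_k)\ge v_l(k,P_k)=P_l,\\
kl\in M\ \text{ and }\ O_k\ge P_k
&\quad\Longrightarrow\quad O_l= v_l(k,O_k)\le v_l(k,P_k)\le P_l .
\end{align*}
Walking along $Q$ from $k_0$, we get $O\le P$ at the nodes of even index and $O\ge P$ at those of odd index. Walking from $k_p$ gives the opposite inequalities, because $p$ is odd. Thus $O=P$ on $Q$, and so every edge of $Q$ lies in $EQ(O)$. Hence $M\triangle Q$ is a matching in $EQ(O)$ with one more edge than $M$. It matches every node that $M$ does, so no node is unsettled.
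\end{proof}

\section{Algorithm}

We define a recursive procedure $\textsc{Solve}(S,r)$.

\subsection{Initialization}

Name the sides so that $|A|\ge|B|$. This is done afresh in every call. Set $M=\emptyset$ and
\[
O_i=r_i\quad(i\in A),\qquad
O_j=\max\bigl(\{r_j\}\cup\{v_j(i,r_i): ij\in E\}\bigr)\quad(j\in B).
\]

\subsection{Iteration}

While $(O,M)$ has an unsettled node, do the following.

\begin{enumerate}
\item Choose an unmatched node $i\in A$ and let $S'=S-i$. Put $r'_j=\max\{r_j,v_j(i,r_i)\}$ for each neighbor $j$ of $i$, and $r'_k=r_k$ for the other nodes of $S'$.
\item Compute $(O',M')=\textsc{Solve}(S',r')$.
\item While $|M'|<|M|$, enlarge $M'$ by Lemma \ref{lem:augment}, applied in $(S',r')$ to the solution $(O',M')$ and the state $(O|_{S'},M)$.
\item Put $O'_i=r_i$ and replace $(O,M)$ by $(O',M')$. If there is now an unsettled node for $(S,r)$, choose one, say $j$, and add the edge $ij$ to $M$.
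\end{enumerate}

When no node is unsettled, return $(O,M)$.

\subsection{Convergence}

\begin{Theorem}\label{thm:solve}
Let $S$ be a bipartite network with $n$ nodes whose pareto payoff functions satisfy \eqref{eq:inverse}. For any reserves $r$, $\textsc{Solve}(S,r)$ returns a solution after at most $n!$ calls in all.
\end{Theorem}

\begin{proof}
We use induction on $n$, and show that the iteration preserves the property
\[
(O,M)\text{ is a state for }(S,r)\text{ with no unsettled node in }A. \tag{$*$}
\]
This holds at initialization. If $n\le1$, then $B$ is empty and the procedure returns a solution at once. So let $n\ge2$.

Suppose that $(*)$ holds when an iteration begins. Some node is unsettled, and it lies in $B$, so $|M|<|B|\le|A|$. The node $i$ of step 1 therefore exists, and $O_i=r_i$ by $(*)$. By the definition of $r'$, a profile that offers $r_i$ to $i$ is stable for $(S,r)$ if and only if its restriction to $S'$ is stable for $(S',r')$. Hence $(O|_{S'},M)$ is a state for $(S',r')$. By the induction hypothesis and Lemma \ref{lem:augment}, steps 2 and 3 produce a solution $(O',M')$ for $(S',r')$ with $|M'|\ge|M|$. With $O'_i=r_i$, it becomes a state for $(S,r)$.

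Let $j$ be any unsettled node of this state. Then $j\ne i$, and $O'_j=r'_j$ because $j$ is unmatched in a solution for $(S',r')$. Thus $r'_j>r_j$, which means that $j\in B$ is a neighbor of $i$ and
\[
O'_j=r'_j=v_j(i,r_i)=v_j(i,O'_i).
\]
So $ij$ is an edge of $EQ(O')$ with both ends unmatched, and step 4 may add it. It follows that $(*)$ is preserved, and that each iteration either ends with a solution or increases $|M|$.

An iteration begins only when $|M|<|B|$, so there are at most $|B|\le n/2$ iterations. The total number of calls is at most $1+\frac n2\,(n-1)!\le n!$.
\end{proof}

Apart from its recursive calls, each call performs polynomially many evaluations of pareto payoff functions, comparisons and graph operations. Taking $r=0$ gives the theorem of \cite{MOP}, where an offer profile is called {\bf feasible} if it lists the payoffs of a weighted matching.

\begin{Theorem}\label{thm:main}
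In a finite bipartite network with continuous, strictly increasing payoff functions satisfying \eqref{eq:zero}, $\textsc{Solve}(S,0)$ finds a feasible and stable offer profile in finitely many steps. This profile lists the payoffs of a stable weighted matching.
\end{Theorem}

\begin{proof}
Let $(O,M)$ be the solution returned. For $kl\in M$ put $s_k=u_k^{-1}(l,O_k)$ and $s_l=u_l^{-1}(k,O_l)$. The equation $O_l=v_l(k,O_k)$ says that $s_k+s_l=w(kl)$. The shares are nonnegative by \eqref{eq:zero}, since $O\ge0$. Unmatched nodes have offer $0$, so $O$ lists the payoffs of this weighted matching. Finally, if a split of any edge $kl$ gives $k$ a payoff $x>O_k$, then it gives $l$ the payoff $v_l(k,x)<v_l(k,O_k)\le O_l$.
\end{proof}

\begin{Remark}
Condition \eqref{eq:zero} was used only for the signs of the shares, and it cannot be omitted. Take two nodes $i$ joined to a single node $j$ by edges of weight $1$, with $u_i(j,s)=1+s$ and $u_j(i,s)=s$. One of the two is unmatched, so a feasible and stable profile would need $O_j\ge v_j(i,0)=2$. No split into nonnegative shares gives $j$ that much.

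Without \eqref{eq:zero}, there is still a weighted matching that no pair can strictly improve on with nonnegative shares. This variant does use a limit. Extend each $u_k(l,\cdot)$ from $[0,w(kl)]$ with slope $m$ on the left and slope $1$ on the right, and let $(O^m,M^m)$ be a solution for $r=0$. Since $O^m\ge0$, the corresponding shares are at least $-C/m$ for a constant $C$. Along a subsequence $m\to\infty$, the matching is constant and the shares converge to nonnegative ones, with payoffs $U_k\ge\limsup O^m_k$. A split into nonnegative shares that gave both ends of an edge more than $U$ would give them more than $O^m$ for large $m$, contrary to the stability of $O^m$.
\end{Remark}

\section{Conclusions}

We have derived the existence and finite computation of generalized stable matchings from one augmenting path lemma and an induction on the number of nodes. Lemma \ref{lem:augment} and Theorem \ref{thm:solve} use only order and property \eqref{eq:inverse}. They therefore remain true when each node's payoffs range over any linearly ordered set, provided that each edge carries mutually inverse order-reversing bijections. We do not claim that the outcome found is optimal for either side. Nor is the algorithm meant to be efficient: our bound on the number of calls is factorial, and the method of \cite{Aziz} has a far better bound on payoff queries.

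\end{document}
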